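# Restricted Additive Schwarz with impedance transmission conditions on jagged subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimised Restricted Additive Schwarz (ORAS) method for finite element Helmholtz problems inherits, as $h\to0$, the convergence of the parallel Schwarz method, provided the subdomains are strips whose sides are resolved by the mesh. In practice subdomains are assembled from elements, and their boundaries are jagged. We find the limit of ORAS in that case, for fixed wavenumber $k$ and overlap, quasi-uniform meshes, and subdomains within $O(h)$ of a Lipschitz decomposition in 2-d or 3-d, subject to mild geometric conditions. Along subsequences, the iterates and the spectrum converge to those of a Schwarz method with transmission operator $\partial_n-\mathrm ik\rho$, where $\rho\ge1$ is the local ratio of jagged to limiting interface area. The classical method is recovered exactly when the areas converge.

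For $N\ge3$ strips in a rectangle and constant $\rho$, there is a sharp threshold $\rho=\tan\frac{N\pi}{4(N-1)}$. Above it, for generic strips and all large $k$, ORAS diverges once $h$ is small enough. Below it, ORAS converges in the same regime if the rectangle is thin enough. Six strips on a uniform triangular mesh can cause divergence, even when the classical method has an arbitrarily small convergence factor. For generic strips we also prove a worst-case lower bound for Krylov acceleration. Finally, we show that a local reweighting of the interface mass matrix restores the classical limit.

## 1 Introduction

ORAS is a standard component of parallel Helmholtz solvers. Each step solves local problems with the impedance condition $\partial_n-\mathrm ik$ and combines the results through a partition of unity. The coefficient $k$ is chosen to make the artificial boundaries transparent at normal incidence.

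Gong, Graham and Spence [9] gave the first convergence theory for this method. They fix the subdomains and assume that every mesh resolves their boundaries. In computations the order is usually reversed: the mesh comes first, and the subdomains are built from its elements, often by a graph partitioner [8, §6], [16]. We ask what ORAS converges to when its interfaces are jagged on the scale $h$, and whether it still inherits the convergence of the Schwarz method.

Moving an interface by $O(h)$ may look harmless. However, the impedance term is an integral over the interface, and a staircase is longer than the line it approximates. We show that this discrepancy survives mesh refinement and can destroy convergence.

### 1.1 The model problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. For $k>0$ and $F=(f,g)\in Y:=L^2(\Omega)\times L^2(\partial\Omega)$, consider the well-posed problem
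$$(\Delta+k^2)u=-f\ \text{ in }\Omega,\qquad(\partial_n-\mathrm ik)u=g\ \text{ on }\partial\Omega.\tag{1.1}$$
Its weak form is $a(u,v)=F(v)$ for all $v\in H^1(\Omega)$, where
$$a(u,v):=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)-\mathrm ik\int_{\partial\Omega}u\bar v,\qquad F(v):=\int_\Omega f\bar v+\int_{\partial\Omega}g\bar v.$$

Let $T^h$ be a sequence of conforming, shape-regular, quasi-uniform simplicial meshes with maximal diameter $h\to0$. Let $V$ be the Lagrange space of fixed degree $p\ge1$ and $\Pi_h$ its nodal interpolant. We give the antidual $V'$ the norm dual to that of $H^1(\Omega)$. The form $a$ induces $\mathcal A_h:V\to V'$, and the discrete problem is $\mathcal A_hu_h=F$.

### 1.2 Related previous work

At the PDE level, the parallel Schwarz method was analysed through impedance-to-impedance maps in [8], and high-frequency bounds on such maps are proved in [14]. For resolved strips, [9] shows that the norm of each power of the discrete error operator converges to its PDE-level counterpart. The Maxwell analogue is obtained in [4], assuming convergence of the discrete maps. These analyses keep the interfaces fixed as $h\to0$. The theory of irregular subdomains for positive definite problems, e.g. [13], concerns condition numbers up to constants, and so does not address the effect studied here.

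For a single boundary value problem, it is classical that an oscillating boundary multiplies a Robin coefficient by an area ratio [1, 5, 6]. The same error is known for staircased walls in room acoustics, as is the idea of correcting the area [2]. Our contribution is to carry this through the fully discrete ORAS iteration, where the oscillation is at mesh scale, and to determine its consequences.

Mode-by-mode analysis on strips is also well established [3, 7], and [7] includes cases where overlap causes divergence. Termination in finitely many steps under transparent conditions goes back to [17]. We know of no earlier version of the threshold or the Krylov bound below.

### 1.3 The main results

The first three results hold for general decompositions satisfying Assumption 2.1, including those with cross points.

- **Theorem 3.3.** If the interface measures converge weakly to $\rho\,ds$, then the iterates and spectrum of ORAS converge to those of the Schwarz method with transmission operator $\partial_n-\mathrm ik\rho$.

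- **Theorem 3.4.** For standard ORAS this always happens along subsequences, with $\rho\ge1$. The local solutions converge to those of the classical method if and only if the interface areas converge. If the meshes have only finitely many face directions, then $\rho>1$ almost everywhere that the interface has some other direction.

- **Theorem 3.6.** Weights in $[0,1]$, computed locally from the jagged interface alone, restore $\rho=1$.

The other two results concern $N$ strips in a rectangle, with $\rho$ constant, $k$ large, and then $h$ small.

- **Theorem 4.5 and Corollary 4.6.** For generic strips in a thin rectangle, the spectral radius of ORAS is arbitrarily close to the Perron root $\mu_N(\rho)$ of an explicit matrix. Moreover,
$$\mu_N(1)=0,\qquad\mu_N(\rho)>1\iff\rho>\tan\frac{N\pi}{4(N-1)},\qquad\lim_{N\to\infty}\mu_N(\rho)=\rho\quad(\rho>1).$$
With many strips, the growth factor per iteration is thus close to the length ratio itself. The lower bound on the spectral radius does not need thinness, and the upper bound does not need genericity.

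- **Theorem 4.7.** For generic strips and suitable data, no Krylov method using standard ORAS does essentially better than a factor $(\rho-1)/(\rho+1)$ per $N-1$ steps. For the same data, the reweighted iteration reaches any prescribed accuracy in $N-1$ steps.

As in the main theorem of [9], we let $h\to0$ with $k$ and the overlap fixed. We do not quantify how small $h$ must be in terms of $k$.

**Organisation of the paper.** §2 defines the methods, §3 identifies the limit, and §4 treats strips. §5 contains the finite element analysis of the local problems.

## 2 ORAS on subdomains that the mesh does not resolve

### 2.1 The subdomains

Let $\Omega_1,\dots,\Omega_N$ be Lipschitz domains with union $\Omega$, and set $\Gamma_j:=\partial\Omega_j\cap\Omega$. Let $\{\chi_j\}\subset C^\infty(\overline\Omega)$ be a real partition of unity with $\chi_j\not\equiv0$ and $\operatorname{dist}(\operatorname{supp}\chi_j,\Omega\setminus\Omega_j)>2d_0>0$. Put
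$$D_j:=\{x\in\Omega:\operatorname{dist}(x,\Omega\setminus\Omega_j)>d_0\}.$$

The method uses subdomains $\Omega_j^h$, each the interior of a union of closed elements. Set $\Gamma_j^h:=\partial\Omega_j^h\cap\Omega$ and $V_j:=V|_{\overline{\Omega_j^h}}$. The outward normals on $\Gamma_j$ and $\Gamma_j^h$ are $\boldsymbol n$ and $\boldsymbol n_h$. We write $X[t]$ for the closed $t$-neighbourhood of a set $X$ in $\mathbb R^d$, and $|X|$ for its volume or surface measure, as appropriate.

**Assumption 2.1.** There is $C_0$ such that, for all $j$ and $h$:

1. $|\Gamma_j[t]\cap(\partial\Omega)[t]\cap B|\le C_0t^2R^{d-2}$ for every ball $B$ of radius $R\ge t>0$;
2. $\Omega_j^h$ and $\Omega_j$ coincide outside $\Gamma_j[C_0h]$;
3. every $v\in V_j$ has an extension $\tilde v$ with $\|\tilde v\|_{H^1(\mathbb R^d)}\le C_0\|v\|_{H^1(\Omega_j^h)}$.

Part 1 says that $\Gamma_j$ meets $\partial\Omega$ transversally. It holds whenever $\Omega_j$ is a polygon or polyhedron. The other parts hold for the obvious construction on any of our meshes, as we prove in §5.3.

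**Proposition 2.2.** *Let $\Omega_j^h$ consist of the elements that meet $\Omega_j$, possibly with a fixed number of further layers. Then Parts 2 and 3 of Assumption 2.1 hold for small $h$.*

Assumption 2.1 is in force from now on, except in §5.3. We take $h$ small enough that $D_j\subset\Omega_j^h$, and that the elements meeting $\operatorname{supp}\chi_j$ lie in $\overline{D_j}$ and stay away from $\Gamma_j^h$. Constants hidden in $\lesssim$ are independent of $h$ and of the functions being estimated, but may depend on $k$.

For fixed $j$, put $\Lambda:=\Gamma_j[(C_0+1)h]$ and $\Lambda':=\Lambda\cap(\partial\Omega)[h]$. Let $\Sigma$ be the union of the faces on $\partial\Omega$ that meet $\Gamma_j[C_0h]$. The elements carrying these faces lie in $\Lambda'$. By Part 2, $\Gamma_j^h\subset\Gamma_j[C_0h]$, and $\partial\Omega_j^h\cap\partial\Omega$ agrees with $\partial\Omega_j\cap\partial\Omega$ outside $\Sigma$. For balls $B$ of radius $R\le1$,
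$$|\Lambda\cap B|\lesssim hR^{d-1},\quad|\Lambda'\cap B|\lesssim\min(h,R)^2R^{d-2},\quad|\Gamma_j^h\cap B|\lesssim R^{d-1},\quad|\Sigma|\lesssim h.\tag{2.1}$$
The first bound holds because $\partial\Omega_j$ is Lipschitz, and the second follows from Part 1. The last two follow by counting the elements in $\Lambda$ and $\Lambda'$.

### 2.2 The ORAS method with interface weights

Given real weights $\omega_j^h\in L^\infty(\Gamma_j^h)$, bounded uniformly in $h$, let
$$a_{h,j}(w,v):=\int_{\Omega_j^h}(\nabla w\cdot\nabla\bar v-k^2w\bar v)-\mathrm ik\int_{\partial\Omega_j^h\cap\partial\Omega}w\bar v-\mathrm ik\int_{\Gamma_j^h}\omega_j^hw\bar v.\tag{2.2}$$
*Standard ORAS*, the method of [9], has $\omega_j^h\equiv1$.

Let $\mathcal R_{h,j}^\top:V_j\to V$ be extension by zero nodal values. For $\Phi\in V'$, define $K_{h,j}\Phi\in V_j$ and the preconditioner by
$$a_{h,j}(K_{h,j}\Phi,v)=\Phi(\mathcal R_{h,j}^\top v)\quad\forall v\in V_j,\qquad\mathcal B_h^{-1}\Phi:=\sum_j\Pi_h(\chi_jK_{h,j}\Phi).$$
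Starting from $u_h^0=0$, the iteration is
$$w_{h,j}^n=K_{h,j}(F-\mathcal A_hu_h^n),\qquad u_h^{n+1}=u_h^n+\sum_j\Pi_h(\chi_jw_{h,j}^n).\tag{2.3}$$
Its error operator is $\mathcal E_h:=I-\mathcal B_h^{-1}\mathcal A_h$. We say that ORAS *converges* if the spectral radius $\operatorname{spr}(\mathcal E_h)$ is less than $1$, and *diverges* if it is greater than $1$.

**Definition 2.3 (Limiting density).** The method has limiting density $\rho=(\rho_j)$, with $\rho_j\in L^\infty(\Gamma_j)$ positive almost everywhere, if
$$\int_{\Gamma_j^h}\omega_j^h\varphi\to\int_{\Gamma_j}\rho_j\varphi\qquad\text{for all }\varphi\in C(\mathbb R^d)\text{ and all }j.$$

### 2.3 The Schwarz method with scaled impedance

Define $a_j^\rho$ by (2.2), with $\Omega_j,\Gamma_j,\rho_j$ in place of $\Omega_j^h,\Gamma_j^h,\omega_j^h$. For $F\in Y$, let $K_j^\rho F\in H^1(\Omega_j)$ solve
$$a_j^\rho(K_j^\rho F,v)=F_j(v):=\int_{\Omega_j}f\bar v+\int_{\partial\Omega_j\cap\partial\Omega}g\bar v\qquad\forall v\in H^1(\Omega_j).$$
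Taking imaginary parts shows that a homogeneous solution has zero Cauchy data, and so vanishes. The problem is therefore well-posed by the Fredholm alternative.

Put $\mathbb W:=\prod_jH^1(D_j)$ and $\mathcal KF:=(K_j^\rho F|_{D_j})_j$. The map $\mathcal K:Y\to\mathbb W$ is compact, because $H^1(\Omega_j)\to L^2(\Omega_j)\times L^2(\partial\Omega_j)$ is compact. Define the bounded map $\mathcal C:\mathbb W\to Y$ by
$$\mathcal C\boldsymbol w:=\Big(\sum_j(2\nabla\chi_j\cdot\nabla w_j+w_j\Delta\chi_j),\ -\sum_jw_j\,\partial_n\chi_j\Big).$$
Green's formula gives
$$(\mathcal C\boldsymbol w)(v)=\sum_j\big[a(w_j,\chi_jv)-a(\chi_jw_j,v)\big].\tag{2.4}$$
Only the values of $w_j$ near $\operatorname{supp}\chi_j$ enter these expressions.

Starting from $u^0=0$, the PDE-level iteration is
$$F^n=F-a(u^n,\cdot),\qquad w_j^n=K_j^\rho F^n,\qquad u^{n+1}=u^n+\sum_j\chi_jw_j^n.\tag{2.5}$$
Since $F^n(v)=\sum_jF^n(\chi_jv)=\sum_ja(w_j^n,\chi_jv)$, (2.4) shows inductively that $F^n\in Y$ and
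$$F^{n+1}=\mathcal S^\rho F^n,\qquad\mathcal S^\rho:=\mathcal C\mathcal K.$$

The local iterate $u^n+w_j^n$ satisfies the equations (1.1) on $\Omega_j$ and $\partial\Omega_j\cap\partial\Omega$, and has the same $(\partial_n-\mathrm ik\rho_j)$-trace on $\Gamma_j$ as $u^n$. For $\rho\equiv1$, (2.5) is thus the *classical* parallel Schwarz method of [8, 9].

## 3 The limit of the ORAS iteration

### 3.1 Convergence of iterates and spectra

Suppose that the method has limiting density $\rho$. Fix $s\in(0,1/2)$ and set
$$\kappa_h:=\max_j\sup_{w,v}\Big|\int_{\Gamma_j^h}\omega_j^hw\bar v-\int_{\Gamma_j}\rho_jw\bar v\Big|,\qquad\varepsilon_h:=h^s+\kappa_h,$$
where $w,v$ range over the unit ball of $H^1(\mathbb R^d)$. Write $\mathcal K_h\Phi:=(K_{h,j}\Phi|_{D_j})_j$. The following result is proved in §5.

**Theorem 3.1 (Convergence of the local solution operators).** *We have $\varepsilon_h\to0$. For small $h$, the local discrete problems are uniquely solvable, and*
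$$\|\mathcal K_h-\mathcal K\|_{Y\to\mathbb W}\lesssim\varepsilon_h,\qquad\|\mathcal K_h\|_{V'\to\mathbb W}\lesssim h^{-1/2}.$$

We combine this with a discrete version of (2.4). Commutator estimates of this kind are also used in [10].

**Lemma 3.2.** *There is a linear map $\mathcal Z_h:\mathbb W\to V'$ with $\|\mathcal Z_h\|\lesssim h$ such that*
$$I-\mathcal A_h\mathcal B_h^{-1}=(\mathcal C+\mathcal Z_h)\mathcal K_h.$$

*Proof.* Let $v$ be a polynomial of degree $p$ on an element $\tau$. The interpolation estimate, the Leibniz rule and an inverse inequality give
$$\|(\Pi_h-I)(\chi_jv)\|_{H^1(\tau)}\lesssim h^p\|v\|_{H^p(\tau)}\lesssim h\|v\|_{H^1(\tau)}.\tag{3.1}$$
For $\boldsymbol w$ in the subspace $\prod_jV_j|_{D_j}$ of $\mathbb W$, define
$$(\mathcal Z_h\boldsymbol w)(v):=\sum_j\big[a(w_j,(\Pi_h-I)(\chi_jv))-a((\Pi_h-I)(\chi_jw_j),v)\big].$$
Set $\mathcal Z_h=0$ on the orthogonal complement of this subspace. Then $\|\mathcal Z_h\|\lesssim h$ by (3.1).

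Now let $\boldsymbol w=\mathcal K_h\Phi$ and $v\in V$. The function $\Pi_h(\chi_jv)$ is supported in $\overline{\Omega_j^h}$, away from $\Gamma_j^h$. Hence
$$\Phi(v)=\sum_j\Phi(\Pi_h(\chi_jv))=\sum_ja(w_j,\Pi_h(\chi_jv)).$$
Subtract $a(\mathcal B_h^{-1}\Phi,v)=\sum_ja(\Pi_h(\chi_jw_j),v)$ and use (2.4). ∎

**Theorem 3.3 (The limit of ORAS).** *Suppose that Assumption 2.1 holds and the method has limiting density $\rho$.*

1. *For each $n$ there is $C_n$ such that, for small $h$,*
$$\|u_h^n-u^n\|_{H^1(\Omega)}+\sum_j\|w_{h,j}^n-w_j^n\|_{H^1(D_j)}\le C_n\varepsilon_h\|F\|_Y.$$
2. *The sets $\operatorname{spec}(\mathcal E_h)\cup\{0\}$ converge to $\operatorname{spec}(\mathcal S^\rho)$ in the Hausdorff metric. In particular, $\operatorname{spr}(\mathcal E_h)\to\operatorname{spr}(\mathcal S^\rho)$.*
3. *If $\operatorname{spr}(\mathcal S^\rho)<\theta<1$, then $\|u_h-u_h^n\|_{H^1(\Omega)}\le C\theta^n\|F\|_Y$ for all $n$ and all small $h$, with $C$ independent of both.*

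*Proof.* Consider the operators $\mathcal G:=\mathcal K\mathcal C$ and $\mathcal G_h:=\mathcal K_h(\mathcal C+\mathcal Z_h)$, both acting on the fixed space $\mathbb W$. By Theorem 3.1 and Lemma 3.2,
$$\|\mathcal G_h-\mathcal G\|\le\|(\mathcal K_h-\mathcal K)\mathcal C\|+\|\mathcal K_h\mathcal Z_h\|\lesssim\varepsilon_h+h^{1/2}\lesssim\varepsilon_h.\tag{3.2}$$
The corrections are $\boldsymbol w_h^n=\mathcal G_h^n\mathcal K_hF$ and $\boldsymbol w^n=\mathcal G^n\mathcal KF$. Part 1 follows from (3.2), using (3.1) to compare the updates in (2.3) and (2.5).

Reversing a product of two bounded operators preserves its nonzero spectrum. So $\mathcal G$ and $\mathcal S^\rho$ have the same nonzero spectrum, as do $\mathcal G_h$, $I-\mathcal A_h\mathcal B_h^{-1}$ and $\mathcal E_h$. (The last two have the same characteristic polynomial.) Under norm perturbations the spectrum is upper semicontinuous, and isolated eigenvalues persist [12, Ch. IV, §3]. Since $\mathcal G$ is compact, Part 2 follows.

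For Part 3, choose $m$ with $\|\mathcal G^m\|<\theta^m$. By (3.2), the same inequality holds for $\mathcal G_h$ when $h$ is small, and hence $\|\boldsymbol w_h^n\|_{\mathbb W}\le C\theta^n\|F\|_Y$. By Part 2, $\operatorname{spr}(\mathcal E_h)<1$, so $\mathcal A_h$ is invertible and $u_h^n\to u_h$. Summing the updates gives the bound. ∎

### 3.2 The limiting density of standard ORAS

The surface measures need not converge to $ds$, but the vector measures $\boldsymbol n_h\,ds$ do converge to $\boldsymbol n\,ds$. Indeed, for a Lipschitz field $\boldsymbol\nu$, the divergence theorem on $\Omega_j^h$ and on $\Omega_j$ gives
$$\Big|\int_{\Gamma_j^h}\boldsymbol\nu\cdot\boldsymbol n_h-\int_{\Gamma_j}\boldsymbol\nu\cdot\boldsymbol n\Big|\le\int_\Lambda|\operatorname{div}\boldsymbol\nu|+\int_\Sigma|\boldsymbol\nu|.\tag{3.3}$$

**Theorem 3.4.** *Consider standard ORAS under Assumption 2.1.*

1. *Every subsequence of meshes has a further subsequence with a limiting density.*
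2. *Let $\mathcal N$ be a closed set of unit vectors containing all the normals $\boldsymbol n_h$. Any limiting density satisfies*
$$\rho_j(x)\ \ge\ \Big(\max_{\boldsymbol m\in\mathcal N}\boldsymbol m\cdot\boldsymbol n(x)\Big)^{-1}\ \ge\ 1\qquad\text{for a.e. }x\in\Gamma_j.$$
*In particular, $\rho_j(x)>1$ at almost every $x$ with $\boldsymbol n(x)\notin\mathcal N$.*
3. *The corrections $w_{h,j}^n$ converge in $H^1(D_j)$ to those of the classical method, for all $F$, $n$ and $j$, if and only if $|\Gamma_j^h|\to|\Gamma_j|$ for all $j$.*

*Proof.* By (2.1), the surface measures of the $\Gamma_j^h$ have weakly convergent subsequences. Any limit is supported in $\overline{\Gamma_j}$ and gives mass $O(R^{d-1})$ to balls of radius $R$. It therefore has a bounded density with respect to $(d-1)$-dimensional Hausdorff measure. The set $\overline{\Gamma_j}\cap\partial\Omega$ is null for this measure, by Part 1 of Assumption 2.1.

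Apply (3.3) to $\boldsymbol\nu=\varphi\boldsymbol e$, with $\varphi\ge0$ smooth and $\boldsymbol e$ a constant vector. In the limit,
$$\int_{\Gamma_j}\varphi\,\boldsymbol e\cdot\boldsymbol n\le\Big(\max_{\boldsymbol m\in\mathcal N}\boldsymbol e\cdot\boldsymbol m\Big)\int_{\Gamma_j}\varphi\rho_j.$$
Using a countable dense set of vectors $\boldsymbol e$, we find that for almost every $x$ the inequality $\boldsymbol e\cdot\boldsymbol n(x)\le\rho_j(x)\max_{\mathcal N}\boldsymbol e\cdot\boldsymbol m$ holds for all $\boldsymbol e$. The choice $\boldsymbol e=\boldsymbol n(x)$ proves Parts 1 and 2.

If the areas converge, every limiting density has $\rho_j\ge1$ and $\int_{\Gamma_j}\rho_j=|\Gamma_j|$. The whole sequence then has limiting density $1$, and Theorem 3.3 applies.

Conversely, suppose that the corrections converge to the classical ones, and let $\rho$ be the limiting density of a subsequence. Theorem 3.3 with $n=0$ gives $K_j^\rho F=K_j^1F$ on $D_j$. The difference is a homogeneous Helmholtz solution, so it vanishes on all of $\Omega_j$. Comparing the boundary conditions, $(\rho_j-1)K_j^1F=0$ on $\Gamma_j$ for every $F$.

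Let $z$ solve $a_j^1(z,v)=\int_{\Gamma_j}(\rho_j-1)\bar v$ for all $v\in H^1(\Omega_j)$. With $w=K_j^1(f,0)$,
$$\int_{\Omega_j}fz=a_j^1(w,\bar z)=a_j^1(z,\bar w)=\int_{\Gamma_j}(\rho_j-1)w=0.$$
As $f$ is arbitrary, $z=0$, and so $\rho_j=1$. By Part 1, $|\Gamma_j^h|\to|\Gamma_j|$. ∎

**Example 3.5.** Let $\Omega$ be a rectangle and the $\Omega_j$ vertical strips. Mesh $\Omega$ by horizontal rows of congruent isosceles triangles with horizontal bases, using half triangles at the ends of the rows. Given $\rho>1$, let the ratio of slanted side to height tend to $\rho$.

The elements meeting $\Omega_j$ form a strip bounded by zigzags of slanted edges. Assumption 2.1 holds by Proposition 2.2, and standard ORAS has the constant limiting density $\rho$. No interior edge path from bottom to top is shorter than these zigzags. Equilateral triangles give $\rho=2/\sqrt3$, and right isosceles triangles give $\rho=\sqrt2$.

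### 3.3 Weights that restore the classical limit

Let $\{\psi_i\}$ be the multilinear hat functions of a Cartesian grid in $\mathbb R^d$ with spacing $t$ and vertices $x_i$. Define
$$\omega_j^h:=\sum_i\frac{\big|\int_{\Gamma_j^h}\psi_i\,\boldsymbol n_h\big|}{\int_{\Gamma_j^h}\psi_i}\;\psi_i,\tag{3.4}$$
omitting terms with zero denominator. These weights lie in $[0,1]$, equal $1$ on a flat interface, and do not require knowledge of $\Gamma_j$.

**Theorem 3.6.** *Under Assumption 2.1, each of the following choices has limiting density $1$.*

1. *The weights (3.4), with $t\to0$ and $h/t\to0$.*
2. *The weights $\omega_j^h=\boldsymbol\nu_j\cdot\boldsymbol n_h$, if $\boldsymbol\nu_j$ is a Lipschitz field with $\boldsymbol\nu_j\cdot\boldsymbol n=1$ on $\Gamma_j$. In this case $\varepsilon_h\lesssim h^s$.*

*Proof.* Let $\varphi$ be continuous. We use its uniform continuity, and then (3.3) with $\sum_i|\nabla\psi_i|\lesssim1/t$, to obtain
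$$\int_{\Gamma_j^h}\omega_j^h\varphi=\sum_i\varphi(x_i)\Big|\int_{\Gamma_j^h}\psi_i\boldsymbol n_h\Big|+o(1)=\sum_i\varphi(x_i)\Big|\int_{\Gamma_j}\psi_i\boldsymbol n\Big|+O(h/t)+o(1).$$
For any continuous field $\boldsymbol e$, the triangle inequality gives
$$0\le\int_{\Gamma_j}\psi_i-\Big|\int_{\Gamma_j}\psi_i\boldsymbol n\Big|\le2\int_{\Gamma_j}\psi_i\,|\boldsymbol n-\boldsymbol e(x_i)|.$$
The sum over $i$ of the right-hand sides tends to $2\|\boldsymbol n-\boldsymbol e\|_{L^1(\Gamma_j)}$, which can be made arbitrarily small. This proves Part 1.

For Part 2, apply (3.3) to $\varphi\boldsymbol\nu_j$ and to $w\bar v\boldsymbol\nu_j$, with $\varphi,w,v$ smooth. The first choice gives the limiting density. The second, with Lemma 5.2 below, gives $\kappa_h\lesssim h^{1/2}+h^{2s}\lesssim h^s$. ∎

## 4 Convergence and divergence for strip decompositions

In this section $N\ge2$, $\Omega=(x_1^-,x_N^+)\times(0,H)$ and $\Omega_j=(x_j^-,x_j^+)\times(0,H)$, where
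$$x_1^-<x_2^-<x_1^+<x_3^-<x_2^+<\dots<x_N^-<x_{N-1}^+<x_N^+.$$
We translate so that $x_2^-=0$, and take each $\chi_j$ to depend only on $x$. Then $\chi_j=1$ near $x_{j+1}^-$ and near $x_{j-1}^+$, and $\partial_n\chi_j=0$ on $\partial\Omega$. The density $\rho\ge1$ is constant, and
$$r:=\frac{\rho-1}{\rho+1}$$
is its reflection coefficient at normal incidence.

The spacings are $\ell_j:=x_{j+1}^--x_j^-$ for $2\le j\le N-1$, and the overlaps are $\delta_j:=x_j^+-x_{j+1}^-$ for $1\le j\le N-1$. We call the strips *generic* if these $2N-3$ numbers are rationally independent, or if $\ell_j\equiv\ell$ and $\delta_j\equiv\delta$ with $\ell/\delta$ irrational.

### 4.1 The transverse modes

Consider the eigenvalue problem
$$-\phi''=\xi^2\phi\ \text{ on }(0,H),\qquad(\partial_n-\mathrm ik)\phi=0\ \text{ at }y=0,H.\tag{4.1}$$
Testing with $\phi$ gives $\operatorname{Re}\xi^2\ge0$ and $\operatorname{Im}\xi^2<0$. Hence $\xi^2=k^2-\lambda^2$ for a unique $\lambda$ in the open first quadrant. Let $\mathcal L$ be the set of these $\lambda$.

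**Lemma 4.1.**

1. *The eigenfunctions of (4.1) are complete in $L^2(0,H)$.*
2. *If $\lambda\in\mathcal L$ and $\operatorname{Im}\lambda\le k$, then $|\lambda/k-1|\le8H\operatorname{Im}\lambda$.*
3. *Fix $H$ and $C$. For large $k$ and each integer $1\le m\le C\sqrt k$, there is $\lambda_m\in\mathcal L$, with eigenfunction $\phi_m$, such that uniformly in $m$ and $y$*
$$\lambda_m=k-\frac{(m\pi/H)^2}{2k}+O(k^{-1}),\qquad\phi_m(y)=\sin\frac{m\pi y}H+O(k^{-1/2}).$$

*Proof.* The eigenfunctions are $\phi=\sin\xi y+(\mathrm i\xi/k)\cos\xi y$, where $\xi\neq0$ satisfies
$$e^{\mathrm i\xi H}=\pm\frac{k+\xi}{k-\xi}.\tag{4.2}$$
The eigenfunctions and generalised eigenfunctions of a regular Sturm–Liouville problem with separated complex Robin conditions are complete [15, §1.3]. By integration by parts, a generalised eigenfunction associated with $\phi$ can exist only if $\int_0^H\phi^2=0$. Here $\int_0^H\phi^2=H\lambda^2/(2k^2)+\mathrm i/k$, which has positive imaginary part. This proves Part 1.

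Write $\xi=\xi_1-\mathrm i\xi_2$ with $\xi_1\ge\xi_2>0$. Taking moduli in (4.2) gives $\tanh(\xi_2H)=2k\xi_1/(k^2+|\xi|^2)$. Therefore
$$\operatorname{Re}\lambda\,\operatorname{Im}\lambda=\xi_1\xi_2\ge\frac{k|\xi|^2}{H(k^2+|\xi|^2)}.$$
Suppose $\operatorname{Im}\lambda\le k$. Since $\operatorname{Re}\lambda^2\le k^2$, we have $\operatorname{Re}\lambda\le\sqrt2k$ and $|\xi|^2\le4k^2$. Hence $|\xi|^2\le5\sqrt2\,Hk^2\operatorname{Im}\lambda$. Part 2 follows because $|\xi|^2=|k-\lambda||k+\lambda|\ge k|k-\lambda|$.

For Part 3, consider the map $\xi\mapsto\big(m\pi-\mathrm i\log\frac{k+\xi}{k-\xi}\big)/H$. For large $k$ it is a contraction of the disc $|\xi-m\pi/H|\le1/H$. Its fixed point solves (4.2) and equals $m\pi/H+O(m/k)$. Substituting this into $\phi$ and $\lambda=(k^2-\xi^2)^{1/2}$ gives the result. ∎

### 4.2 The error propagation matrices

For $\lambda\in\mathcal L$, put $r_\lambda:=\frac{k\rho-\lambda}{k\rho+\lambda}$ and $r_\lambda^0:=\frac{k-\lambda}{k+\lambda}$. Both have modulus less than $1$. Define
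$$\alpha_j:=r_\lambda e^{-2\mathrm i\lambda x_j^-},\qquad\beta_j:=r_\lambda e^{2\mathrm i\lambda x_j^+},$$
except that $r_\lambda^0$ replaces $r_\lambda$ in $\alpha_1$ and $\beta_N$. Up to nonzero factors, the transmission or boundary data of $A_je^{\mathrm i\lambda x}+B_je^{-\mathrm i\lambda x}$ at $x_j^-$ and $x_j^+$ are
$$P_j:=A_j+\alpha_jB_j,\qquad Q_j:=B_j+\beta_jA_j.$$
Since $|\alpha_j\beta_j|<1$, these data determine $A_j$ and $B_j$.

Let $\phi$ be the eigenfunction belonging to $\lambda$, and let $\mathbb E_\lambda$ be the space of functions
$$e(x,y)=\sum_j\chi_j(x)\big(A_je^{\mathrm i\lambda x}+B_je^{-\mathrm i\lambda x}\big)\phi(y),\qquad P_1=Q_N=0.\tag{4.3}$$
This space does not depend on $\rho$. Its members are smooth and have zero impedance data on $\partial\Omega$. Each $\chi_j$ equals $1$ on some interval, so $(P_2,\dots,P_N,Q_1,\dots,Q_{N-1})$ are coordinates on $\mathbb E_\lambda$. In these coordinates, define the matrix $M(\lambda)$ by
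$$P_{j+1}'=\frac{(1-\alpha_{j+1}\beta_j)P_j+(\alpha_{j+1}-\alpha_j)Q_j}{1-\alpha_j\beta_j},\qquad Q_{j-1}'=\frac{(\beta_{j-1}-\beta_j)P_j+(1-\alpha_j\beta_{j-1})Q_j}{1-\alpha_j\beta_j}.\tag{4.4}$$

**Lemma 4.2.** *If the error $u-u^n$ in (2.5) belongs to $\mathbb E_\lambda$, then so does $u-u^{n+1}$, and the coordinates are multiplied by $M(\lambda)$. The nonzero spectrum of $\mathcal S^\rho$ is the union of the nonzero spectra of the matrices $M(\lambda)$, $\lambda\in\mathcal L$.*

*Proof.* Let $e=u-u^n$ be as in (4.3). The function $e-w_j^n$ is the homogeneous Helmholtz solution in $\Omega_j$ with the same transmission and boundary data as $e$. By uniqueness, it equals $(A_j'e^{\mathrm i\lambda x}+B_j'e^{-\mathrm i\lambda x})\phi$, where
$$P_j'=A_{j-1}+\alpha_jB_{j-1},\qquad Q_j'=B_{j+1}+\beta_jA_{j+1},\qquad P_1'=Q_N'=0.$$
Eliminating $A$ and $B$ gives (4.4), and the new error is $\sum_j\chi_j(e-w_j^n)$. Since $e\mapsto a(e,\cdot)$ is injective, each eigenvalue of $M(\lambda)$ is an eigenvalue of $\mathcal S^\rho$.

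Conversely, $\mathcal S^\rho$ is compact, so any nonzero $\mu$ in its spectrum has an eigenvector $F$. Because $\partial_n\chi_j=0$, we have $F=(f,0)$. Let $e$ solve (1.1) with data $F$, and put $w_j:=K_j^\rho F$ and $e_j:=(e-w_j)/\mu$. The identity $a(e-\sum_j\chi_jw_j,\cdot)=\mu F$ gives $e=\sum_j\chi_je_j$.

By completeness, there is an eigenfunction $\phi$ for which $\hat e(x):=\int_0^He(x,y)\phi(y)\,dy$ is not identically zero. Define $\hat w_j,\hat e_j,\hat f$ in the same way. Test the variational problems with $\overline{\psi(x)\phi(y)}$. This shows that $\hat e$ and $\hat w_j$ solve $-v''-\lambda^2v=\hat f$, with their respective homogeneous end conditions.

Thus $\hat e_j=A_je^{\mathrm i\lambda x}+B_je^{-\mathrm i\lambda x}$, and $\hat e\phi$ is a nonzero member of $\mathbb E_\lambda$. The end conditions on $\hat w_j=\hat e-\mu\hat e_j$ say that its coordinates form an eigenvector of $M(\lambda)$ with eigenvalue $\mu$. ∎

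At high frequency there are enough weakly damped modes to realise prescribed phases in (4.4).

**Lemma 4.3.** *Fix generic strips and $H>0$, and take a finite list of pairs $(z,z')$ of unimodular numbers, repetitions allowed. For all large $k$, distinct modes $\lambda=\lambda_m$ can be assigned to the entries of the list so that, as $k\to\infty$,*
$$\lambda/k\to1,\qquad\operatorname{Im}\lambda\to0,\qquad\|\phi_m-\sin(m\pi\,\cdot/H)\|_{L^\infty}\to0,$$
*and*
$$\alpha_1,\beta_N\to0,\qquad\alpha_j\to rz^{2-j}\ \ (j\ge2),\qquad\beta_j\to rz'z^{j-1}\ \ (j\le N-1).\tag{4.5}$$

*Proof.* Let $\eta>0$. A linear flow on a torus with rationally independent frequencies is minimal, by Kronecker's theorem. So there is $T\ge1$ such that, for each pair in the list, every real interval of length $T$ contains a $t$ with
$$|e^{2\mathrm it\ell_j}-z|<\eta\quad\text{and}\quad|e^{2\mathrm it\delta_j}-z'|<\eta\qquad\text{for all }j.$$
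For the $l$th entry, choose such a $t$ in $[k-(2l+1)T,\,k-2lT]$. Consecutive $\lambda_m$ in Part 3 of Lemma 4.1 differ by $O(k^{-1/2})$. With $C$ large enough, each chosen $t$ is therefore within $O(k^{-1/2})$ of some $\lambda_m$, and these modes are distinct for large $k$.

Now let $\eta\to0$ sufficiently slowly as $k\to\infty$. The first three limits follow from Lemma 4.1. Also $e^{2\mathrm i\lambda\ell_j}\to z$, $e^{2\mathrm i\lambda\delta_j}\to z'$, $r_\lambda\to r$ and $r_\lambda^0\to0$, which gives (4.5). ∎

### 4.3 The threshold for convergence

Put
$$c_+:=\frac{1+r^2}{1-r^2}=\frac{\rho+\rho^{-1}}2,\qquad c_-:=\frac{2r}{1-r^2}=\frac{\rho-\rho^{-1}}2.$$
Let $\mu_N(\rho)$ be the spectral radius of the nonnegative matrix $M_N$ given by
$$\begin{aligned}&P_2'=rQ_1,\qquad Q_{N-1}'=rP_N,\\&P_{j+1}'=c_+P_j+c_-Q_j,\qquad Q_{j-1}'=c_-P_j+c_+Q_j\qquad(2\le j\le N-1).\end{aligned}\tag{4.6}$$
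Finally, set
$$\rho_N^*:=\tan\frac{N\pi}{4(N-1)}\quad(N\ge3),\qquad\rho_2^*:=\infty.$$

**Lemma 4.4.** *The function $\mu_N$ is continuous and strictly increasing on $[1,\infty)$, with $\mu_N(1)=0$. It is less than $1$ for $\rho<\rho_N^*$ and greater than $1$ for $\rho>\rho_N^*$. Moreover,*
$$\rho\,(r/\rho)^{1/(N-1)}\le\mu_N(\rho)\le\rho.$$

*Proof.* For $\rho=1$, the matrix consists of two shifts and $M_N^{N-1}=0$. For $\rho>1$ it is irreducible, and its nonzero entries increase strictly with $\rho$. Monotonicity follows from Perron–Frobenius theory. Also $\mu_2=r<1$.

Let $N\ge3$ and $\rho=\rho_N^*$, and put $\theta:=\pi/(4(N-1))$. Then $r=\tan\theta$, $c_+=1/\cos2\theta$ and $c_-=\tan2\theta$. Consider the positive vector
$$P_j=\sin((2j-3)\theta),\qquad Q_{j-1}=\cos((2j-3)\theta),\qquad2\le j\le N.$$
It is fixed by the second line of (4.6), by the addition formulas. It is fixed by the first line because $(2N-3)\theta=\pi/2-\theta$. Hence $\mu_N(\rho_N^*)=1$.

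The row sums are at most $c_++c_-=\rho$, which gives the upper bound. For the lower bound, let $\rho>1$ and multiply together the $2N-2$ equations satisfied by a positive Perron vector. Since $(c_+P+c_-Q)(c_-P+c_+Q)\ge\rho^2PQ$, the components cancel and leave $\mu_N^{2N-2}\ge r^2\rho^{2N-4}$. ∎

**Theorem 4.5 (The spectral radius at high frequency).** *Fix $\rho\ge1$ and the points $x_j^\pm$.*

1. *For each $\varepsilon>0$ there are $H_0,k_0>0$ such that $\operatorname{spr}(\mathcal S^\rho)\le\mu_N(\rho)+\varepsilon$ for all $H\le H_0$ and $k\ge k_0$.*
2. *If the strips are generic, then $\liminf_{k\to\infty}\operatorname{spr}(\mathcal S^\rho)\ge\mu_N(\rho)$ for every $H>0$.*

*Proof.* For Part 1, rescale the coordinates to $e^{\mathrm i\lambda x_j^-}P_j$ and $e^{-\mathrm i\lambda x_j^+}Q_j$. The entries of $M(\lambda)$ in the positions of $c_+$, $c_-$ and $r$ in (4.6) become, respectively,
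$$\frac{X(1-r_\lambda^2Z^2)}{1-r_\lambda^2X^2Z^2},\qquad\frac{r_\lambda Z(1-X^2)}{1-r_\lambda^2X^2Z^2},\qquad\frac{Z(r_\lambda-r_\lambda^0X^2)}{1-r_\lambda r_\lambda^0X^2Z^2},\tag{4.7}$$
and all other entries vanish. In the row of $P_{j+1}'$ we have $X=e^{\mathrm i\lambda(x_{j+1}^--x_j^-)}$ and $Z=e^{\mathrm i\lambda\delta_j}$. In the row of $Q_{j-1}'$ we have $X=e^{\mathrm i\lambda(x_j^+-x_{j-1}^+)}$ and $Z=e^{\mathrm i\lambda\delta_{j-1}}$. In both cases $|X|,|Z|\le e^{-\delta_*\operatorname{Im}\lambda}$, where $\delta_*$ is the least distance between two of the points $x_j^\pm$.

There is therefore $k_0$, independent of $k$ and $H$, such that the absolute row sums are at most $\varepsilon$ whenever $\operatorname{Im}\lambda\ge k_0$.

If instead $\operatorname{Im}\lambda<k_0\le k$, then $|\lambda/k-1|\le8Hk_0$ by Lemma 4.1. So $r_\lambda\to r$ and $r_\lambda^0\to0$ as $H\to0$, uniformly in such $k$ and $\lambda$. Using only $|X|,|Z|\le1$, the entries (4.7) then have moduli at most $c_++o(1)$, $c_-+o(1)$ and $r+o(1)$. The spectral radius is continuous, and does not decrease when a matrix is replaced by a nonnegative entrywise majorant. Thus $\operatorname{spr}M(\lambda)\le\mu_N(\rho)+\varepsilon$ for small $H$, and Lemma 4.2 gives Part 1.

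For Part 2, apply Lemma 4.3 with $z=z'=-1$. (The spacings and overlaps then approach odd multiples of a quarter of the longitudinal wavelength.) Apart from $\alpha_1$ and $\beta_N$, both $\alpha_j$ and $\beta_j$ tend to $(-1)^jr$. By (4.4), $M(\lambda)$ tends to the matrix
$$\begin{aligned}&P_2'=rQ_1,\qquad Q_{N-1}'=(-1)^{N+1}rP_N,\\&P_{j+1}'=c_+P_j+(-1)^{j+1}c_-Q_j,\qquad Q_{j-1}'=(-1)^{j+1}c_-P_j+c_+Q_j.\end{aligned}$$
The substitution $P_j=-\mathrm i^j\tilde P_j$, $Q_j=\mathrm i^{-j}\tilde Q_j$ turns this matrix into $-\mathrm iM_N$. So $\operatorname{spr}M(\lambda)\to\mu_N(\rho)$, and Lemma 4.2 applies again. ∎

Theorem 3.3, Lemma 4.4 and Theorem 4.5 together give the result for the discrete method.

**Corollary 4.6 (Sharp threshold).** *Consider ORAS on strips, under Assumption 2.1, with constant limiting density $\rho\ge1$. In each statement below, $h$ is sufficiently small depending on all the other parameters.*

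1. *If $\rho<\rho_N^*$, then ORAS converges for all sufficiently small $H$ and sufficiently large $k$.*
2. *If $\rho>\rho_N^*$ and the strips are generic, then for every $H$, ORAS diverges for all sufficiently large $k$.*
3. *If $\rho=1$ and $\varepsilon>0$, then $\operatorname{spr}(\mathcal E_h)\le\varepsilon$ for all sufficiently small $H$ and sufficiently large $k$.*

The threshold is $\rho_N^*=1+\pi/(2N)+O(N^{-2})$, so any fixed excess length exceeds it once there are enough strips.

| $N$ | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|
| $\rho_N^*$ | 2.4142 | 1.7321 | 1.4966 | 1.3764 | 1.2540 | 1.1541 |

In Example 3.5, divergence sets in at six strips for right isosceles triangles, and at twelve for equilateral ones. In a thin rectangle, resolved interfaces give an arbitrarily small convergence factor for the same problem. So do the weights (3.4), with the jagged subdomains left unchanged.

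### 4.4 ORAS as a preconditioner

With zero initial guess, the $n$th iterate of left- or right-preconditioned GMRES, in any inner product, belongs to
$$\mathbb K_h^n:=\operatorname{span}\{(\mathcal B_h^{-1}\mathcal A_h)^m\mathcal B_h^{-1}F:0\le m<n\}=\operatorname{span}\{u_h^1,\dots,u_h^n\}.$$

**Theorem 4.7.** *Fix generic strips and $H>0$. Suppose that Assumption 2.1 holds and that standard ORAS has constant limiting density $\rho>1$. Put $\vartheta:=r^{1/(N-1)}$, and let $n\ge1$ and $\varepsilon>0$. For every sufficiently large $k$, there is a smooth $f\ne0$ such that the following hold for $F=(f,0)$ and all sufficiently small $h$.*

1. *For standard ORAS,*
$$\min_{v_h\in\mathbb K_h^n}\|u-v_h\|_{L^2(\Omega)}\ge(1-\vartheta^2)^{1/2}\,\vartheta^n\,\|u\|_{L^2(\Omega)}.$$
2. *With the weights of Theorem 3.6 on the same subdomains, $\|u-u_h^{N-1}\|_{L^2(\Omega)}\le\varepsilon\|u\|_{L^2(\Omega)}$.*

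*Proof.* For $z=1$, the limit of $M(\lambda)$ in Lemma 4.3 is the weighted cyclic shift
$$P_2'=rQ_1,\qquad P_{j+1}'=P_j,\qquad Q_{j-1}'=Q_j,\qquad Q_{N-1}'=rz'P_N.$$
Its eigenvalues are the roots of $\mu^{2N-2}=r^2z'$. As $z'$ varies, they fill the circle $|\mu|=\vartheta$. We can therefore choose $n+1$ distinct modes whose matrices have eigenvalues
$$\zeta_l\to\vartheta e^{2\pi\mathrm il/(n+1)}\quad\text{as }k\to\infty,\qquad0\le l\le n.$$

Let $e^{(l)}$ be the corresponding functions (4.3), normalised in $L^2(\Omega)$. Their transverse factors are close to distinct sines, so their Gram matrix tends to the identity. Take $u:=\sum_le^{(l)}$ and $f:=-(\Delta+k^2)u$. By Lemma 4.2, the iterates (2.5) are $u^m=\sum_l(1-\zeta_l^m)e^{(l)}$.

The differences between $u$ and the members of $\operatorname{span}\{u^1,\dots,u^n\}$ are thus the functions $\sum_lq(\zeta_l)e^{(l)}$, where $q(\zeta)=\sum_{m=0}^nq_m\zeta^m$ and $q(1)=1$. By the discrete Parseval identity, their least squared norm, divided by $\|u\|_{L^2}^2$, tends as $k\to\infty$ to
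$$\min_{\sum q_m=1}\ \sum_{m=0}^n|q_m|^2\vartheta^{2m}=\Big(\sum_{m=0}^n\vartheta^{-2m}\Big)^{-1}>(1-\vartheta^2)\vartheta^{2n}.$$
Fix $k$ large. Since the $\zeta_l$ are distinct, $u^1,\dots,u^n$ are linearly independent. Theorem 3.3 therefore shows that the distance from $u$ to $\mathbb K_h^n$ tends to its distance from their span. This proves Part 1.

For Part 2, restrict $e^{(l)}$ to intervals on which $\chi_j=1$. Since $\operatorname{Re}\lambda\to\infty$ and $\operatorname{Im}\lambda\to0$, the two exponentials are asymptotically orthogonal there. The coefficients $A_j,B_j$ of $e^{(l)}$ are therefore bounded as $k\to\infty$.

Now use density $1$ on the same spaces $\mathbb E_\lambda$. All $\alpha_j$ and $\beta_j$ tend to zero, so $M(\lambda)^{N-1}\to0$ by (4.4). Hence the classical iterates satisfy $\|u-u^{N-1}\|_{L^2}/\|u\|_{L^2}\to0$ as $k\to\infty$. Theorems 3.3 and 3.6 complete the proof. ∎

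For example, take $N=8$ and $\rho=\sqrt2$. There are then data for which GMRES with standard ORAS needs more than 50 steps to reach relative error $10^{-6}$, whereas the reweighted fixed-point iteration needs at most seven.

## 5 Convergence of the local solution operators

We now prove Theorem 3.1. The discrete problem on $\Omega_j^h$ is compared directly with the continuous problem on $\Omega_j$, so no regularity theory on the jagged domain is needed.

### 5.1 Estimates near the interface

Let $v_t$ be the convolution of $v$ with a standard mollifier supported in the ball of radius $t\le1$. We start with a standard trace inequality for measures, keeping track of the constant.

**Lemma 5.1.** *Let $\gamma>d-2$, and let $\sigma$ be a measure with $\sigma(B)\le AR^\gamma$ for all balls $B$ of radius $R\le1$. Then*
$$\|v-v_t\|_{L^2(\sigma)}\lesssim A^{1/2}t^{(\gamma-d+2)/2}\|v\|_{H^1(\mathbb R^d)},\qquad\|v\|_{L^2(\sigma)}\lesssim A^{1/2}\|v\|_{H^1(\mathbb R^d)},$$
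*with constants depending only on $d$ and $\gamma$.*

*Proof.* By density we may take $v$ smooth. The Cauchy–Schwarz inequality gives $|\partial_tv_t(x)|^2\lesssim t^{-d}\int_{B(x,t)}|\nabla v|^2$. By Fubini's theorem,
$$\|\partial_tv_t\|_{L^2(\sigma)}\lesssim A^{1/2}t^{(\gamma-d)/2}\|\nabla v\|_{L^2}.$$
Integration in $t$ gives the first bound. The same argument gives $\|v_1\|_{L^2(\sigma)}\lesssim A^{1/2}\|v\|_{L^2}$, and the second bound follows. ∎

**Lemma 5.2.** *If $\|v\|_{H^1(\mathbb R^d)}\le1$, then*
$$\|v\|_{L^2(\Lambda)}\lesssim h^{1/2},\qquad\|v\|_{L^2(\Lambda')}\lesssim h^{1/2+s},\qquad\|v\|_{L^2(\Gamma_j^h)}\lesssim1,\qquad\|v\|_{L^2(\Sigma)}\lesssim h^s.$$
*If the method has limiting density $\rho$, then $\kappa_h\to0$.*

*Proof.* By (2.1), the first three bounds follow from Lemma 5.1, with $(A,\gamma)$ equal to $(Ch,\,d-1)$, $(Ch^{1+2s},\,d-1-2s)$ and $(C,\,d-1)$ respectively. The fourth follows from the elementwise trace inequality
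$$\|v\|_{L^2(\Sigma)}^2\lesssim h^{-1}\|v\|_{L^2(\Lambda')}^2+h\|\nabla v\|_{L^2}^2.$$

In the definition of $\kappa_h$, replace $w,v$ by $w_t,v_t$. By Lemma 5.1, this changes both integrals by $O(t^{1/2})$, uniformly in $h$. For fixed $t$, the products $w_t\bar v_t$ are uniformly bounded and uniformly Lipschitz, so they form a precompact set in $C(\overline\Omega)$. The convergence in Definition 2.3 is uniform on such sets. Hence $\limsup\kappa_h\lesssim t^{1/2}$ for every $t$. ∎

**Lemma 5.3 (Nodal extension).** *If $v\in V_j$ and $\|v\|_{H^1(\Omega_j^h)}\le1$, then*
$$\|\mathcal R_{h,j}^\top v\|_{L^2(\Omega\setminus\Omega_j^h)}\lesssim h^{1/2},\qquad\|\mathcal R_{h,j}^\top v\|_{L^2(\partial\Omega\setminus\partial\Omega_j^h)}\lesssim h^s,\qquad\|\mathcal R_{h,j}^\top v\|_{H^1(\Omega)}\lesssim h^{-1/2}.$$

*Proof.* On an element outside $\Omega_j^h$, the extension can be nonzero only at nodes $x\in\overline{\Gamma_j^h}$. For such a node, choose an element $\tau_x$ of $\Omega_j^h$ containing it. Then $|v(x)|^2\lesssim h^{-d}\|v\|_{L^2(\tau_x)}^2$ and $\tau_x\subset\Lambda$. If $x\in\partial\Omega$, then also $\tau_x\subset\Lambda'$.

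Summing over nodes bounds the first two norms by multiples of $\|\tilde v\|_{L^2(\Lambda)}$ and $h^{-1/2}\|\tilde v\|_{L^2(\Lambda')}$, and Lemma 5.2 applies. The third bound follows from the first by an inverse inequality. ∎

### 5.2 Proof of Theorem 3.1

We use three standard facts.

- If $w\in H^1(\Omega_j)$, $\Delta w\in L^2(\Omega_j)$ and $\partial_nw\in L^2(\partial\Omega_j)$, then $w\in H^{3/2}(\Omega_j)$, with the corresponding bound. This is due to Jerison and Kenig; see [8, Theorem 2.6].
- For $0<s<1/2$, the fractional Hardy inequality [11, §1.4], applied on both sides of $\partial\Omega_j$, gives $\|\operatorname{dist}(\cdot,\partial\Omega_j)^{-s}\varphi\|_{L^2(\mathbb R^d)}\lesssim\|\varphi\|_{H^s(\mathbb R^d)}$.
- The Scott–Zhang operator $I_h$ [19] is $H^1$-stable and satisfies $\|w-I_hw\|_{L^2(\Omega)}\lesssim h\|w\|_{H^1(\Omega)}$ and $\|w-I_hw\|_{H^1(\Omega)}\lesssim h^s\|w\|_{H^{1+s}(\Omega)}$.

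**Lemma 5.4 (Consistency).** *For each $F\in Y$ there is $z\in V_j$ such that*
$$\|z\|_{H^1(\Omega_j^h)}\lesssim\|F\|_Y,\qquad\|z-K_j^\rho F\|_{H^1(D_j)}\lesssim h^s\|F\|_Y,$$
*and*
$$|a_{h,j}(z,v)-F(\mathcal R_{h,j}^\top v)|\lesssim\varepsilon_h\|F\|_Y\|v\|_{H^1(\Omega_j^h)}\qquad\forall v\in V_j.\tag{5.1}$$

*Proof.* Normalise $\|F\|_Y=\|v\|_{H^1(\Omega_j^h)}=1$. By the first fact, $K_j^\rho F$ has an extension $w$ with $\|w\|_{H^{1+s}(\mathbb R^d)}\lesssim1$. By the second, $\|w\|_{H^1(\Lambda)}\lesssim h^s$. Let $z$ be the restriction of $I_hw$ to $\Omega_j^h$. The first two bounds follow from the third fact.

Since $a_j^\rho(w,\tilde v)=F_j(\tilde v)$,
$$a_{h,j}(z,v)-F(\mathcal R_{h,j}^\top v)=a_{h,j}(I_hw-w,\tilde v)+\big[a_{h,j}(w,\tilde v)-a_j^\rho(w,\tilde v)\big]+\big[F_j(\tilde v)-F(\mathcal R_{h,j}^\top v)\big].$$
By Lemma 5.2, the forms $a_{h,j}$ are uniformly bounded on $H^1(\Omega)$. So the first term is $O(h^s)$.

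In the second term, the volume integrals differ only over $\Lambda$, which contributes $O(h^s)$. The integrals on $\partial\Omega$ differ only over $\Sigma$, which contributes $O(h^{2s})$. The interface integrals differ by $O(\kappa_h)$.

The third term is bounded by
$$\|\tilde v\|_{L^2(\Lambda)}+\|\tilde v\|_{L^2(\Sigma)}+\|\mathcal R_{h,j}^\top v\|_{L^2(\Omega\setminus\Omega_j^h)}+\|\mathcal R_{h,j}^\top v\|_{L^2(\partial\Omega\setminus\partial\Omega_j^h)},$$
which is $O(h^s)$ by Lemmas 5.2 and 5.3. ∎

*Proof of Theorem 3.1.* Lemma 5.2 gives $\varepsilon_h\to0$. We obtain stability by a version of Schatz's duality argument [18]. For $v\in V_j$, let
$$\mathfrak s(v):=\sup\{|a_{h,j}(v,\varphi)|:\varphi\in V_j,\ \|\varphi\|_{H^1(\Omega_j^h)}=1\}.$$
Apply Lemma 5.4 to $F=(\mathbf 1_{\Omega_j^h}\bar v,\,0)$, with test function $\bar v$. Since $F(\mathcal R_{h,j}^\top\bar v)=\|v\|_{L^2(\Omega_j^h)}^2$ and $a_{h,j}(z,\bar v)=a_{h,j}(v,\bar z)$, we obtain
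$$\|v\|_{L^2(\Omega_j^h)}\lesssim\mathfrak s(v)+\varepsilon_h\|v\|_{H^1(\Omega_j^h)}.$$
The weights are real, so
$$\|v\|_{H^1(\Omega_j^h)}^2=\operatorname{Re}a_{h,j}(v,v)+(1+k^2)\|v\|_{L^2(\Omega_j^h)}^2.$$
For small $h$, these two relations give
$$\|v\|_{H^1(\Omega_j^h)}\lesssim\mathfrak s(v),\tag{5.2}$$
and hence unique solvability.

For general $F\in Y$, apply (5.2) to $v=K_{h,j}F-z$ and use (5.1). With the second bound of Lemma 5.4, this gives $\|\mathcal K_h-\mathcal K\|_{Y\to\mathbb W}\lesssim\varepsilon_h$. Finally, apply (5.2) to $v=K_{h,j}\Phi$ and use the last bound of Lemma 5.3. This gives $\|\mathcal K_h\|_{V'\to\mathbb W}\lesssim h^{-1/2}$. ∎

### 5.3 Proof of Proposition 2.2

We have $\Omega_j\subset\Omega_j^h$. Since $\Omega$ is Lipschitz, any point of $\Omega_j^h\setminus\Omega_j$ is joined to $\Omega_j$ by a path in $\Omega$ of length $O(h)$. This path meets $\Gamma_j$, which gives Part 2 of Assumption 2.1.

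For Part 3, let $v\in V_j$, and let $v^*$ extend $v|_{\Omega_j}$ with $\|v^*\|_{H^1(\mathbb R^d)}\lesssim\|v\|_{H^1(\Omega_j)}$. Each point of $\Omega_j$ is the vertex of a cone in $\Omega_j$, of height $O(h)$, that contains a whole element. Every element $\tau$ of $\Omega_j^h$ is therefore linked to an element $\tau'\subset\Omega_j$ by a chain of boundedly many touching elements of $\Omega_j^h$.

Let $B_\tau$ be a ball of radius $O(h)$ containing this chain, and let $c$ be the mean of $v=v^*$ on $\tau'$. Inverse inequalities along the chain, and the Poincaré inequality on $B_\tau$, give
$$\|v-c\|_{L^2(\tau)}+\|v^*-c\|_{L^2(\tau)}\lesssim h\big(\|\nabla v\|_{L^2(B_\tau\cap\Omega_j^h)}+\|\nabla v^*\|_{L^2(B_\tau)}\big).$$
The balls have bounded overlap. Summing over $\tau$ and using the $L^2$ estimate for $I_h$, we find
$$\|v-I_hv^*\|_{L^2(\Omega_j^h)}\lesssim h\|v\|_{H^1(\Omega_j^h)}.$$
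The function $I_hv^*+\mathcal R_{h,j}^\top(v-I_hv^*)\in V$ equals $v$ on $\Omega_j^h$. By an inverse inequality, its $H^1(\Omega)$ norm is $\lesssim\|v\|_{H^1(\Omega_j^h)}$. Extending it from $\Omega$ to $\mathbb R^d$ gives $\tilde v$. ∎

## References

[1] J. M. Arrieta and S. M. Bruschi. Rapidly varying boundaries in equations with nonlinear boundary conditions. The case of a Lipschitz deformation. *Math. Models Methods Appl. Sci.* 17, 2007.

[2] S. Bilbao, B. Hamilton, J. Botts and L. Savioja. Finite volume time domain room acoustics simulation under general impedance boundary conditions. *IEEE/ACM Trans. Audio Speech Lang. Process.* 24, 2016.

[3] N. Bootland, V. Dolean, A. Kyriakis and J. Pestana. Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. arXiv:2006.08801.

[4] L. Cen, S. Gong, E. A. Spence and Y. Yu. Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media. arXiv:2606.04982.

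[5] G. A. Chechkin, A. Friedman and A. L. Piatnitski. The boundary-value problem in domains with very rapidly oscillating boundary. *J. Math. Anal. Appl.* 231, 1999.

[6] E. N. Dancer and D. Daners. Domain perturbation for elliptic equations subject to Robin boundary conditions. *J. Differential Equations* 138, 1997.

[7] M. J. Gander and H. Zhang. Schwarz methods by domain truncation. *Acta Numer.* 31, 2022.

[8] S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine and E. A. Spence. Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. *Numer. Math.* 152, 2022; arXiv:2106.05218.

[9] S. Gong, I. G. Graham and E. A. Spence. Convergence of Restricted Additive Schwarz with impedance transmission conditions for discretised Helmholtz problems. *Math. Comp.* 92, 2023; arXiv:2110.14495.

[10] I. G. Graham, E. A. Spence and J. Zou. Domain decomposition with local impedance conditions for the Helmholtz equation with absorption. *SIAM J. Numer. Anal.* 58, 2020.

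[11] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[12] T. Kato. *Perturbation Theory for Linear Operators.* 2nd edition, Springer, 1976.

[13] A. Klawonn, O. Rheinbach and O. B. Widlund. An analysis of a FETI-DP algorithm on irregular subdomains in the plane. *SIAM J. Numer. Anal.* 46, 2008.

[14] D. Lafontaine and E. A. Spence. Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. arXiv:2211.14659.

[15] V. A. Marchenko. *Sturm–Liouville Operators and Applications.* Birkhäuser, 1986.

[16] B. Martin, P. Jolivet and C. Geuzaine. Comparison of substructured non-overlapping domain decomposition and overlapping additive Schwarz methods for large-scale Helmholtz problems with multiple sources. arXiv:2506.16875.

[17] F. Nataf, F. Rogier and E. de Sturler. Optimal interface conditions for domain decomposition methods. Technical Report 301, CMAP, École Polytechnique, 1994.

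[18] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.* 28, 1974.

[19] L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* 54, 1990.
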